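# An Energy Proof of the p-Norm LMS Bound for Adaptive Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kivinen, Warmuth, and Hassibi extended the $H^\infty$ bound of the least mean squares (LMS) algorithm to the $p$-norm algorithms. Existing proofs go through Bregman divergences or through the convex duality analysis of mirror descent. We give a proof that needs only one-variable calculus and Hölder's inequality, and that keeps the original learning rate and constant. We treat the next output as a variable and observe that a certain concave function of it is stationary at the algorithm's own prediction. This gives an energy inequality, and the bound follows by expanding a square. The same energy inequality yields the *a posteriori* bound for every positive learning rate.

**Index Terms**—Adaptive filtering, energy inequalities, $H^\infty$ optimality, least mean squares, $p$-norm algorithms.

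## I. Introduction

Consider a linear system observed through noise,

$$y_t=u\cdot x_t+v_t,\qquad t=1,\dots,T. \tag{1}$$

A filter sees the inputs $x_t\in\mathbf R^n$ and the outputs $y_t$, but neither the target $u$ nor the noise $v_t$, both of which are arbitrary. It keeps a weight vector $w_t$, starting from $w_0=0$, and forms an estimate $\hat y_t$ of $u\cdot x_t$. There are two versions of the task.

- *A priori filtering:* The estimate is made before $y_t$ arrives, so $\hat y_t=w_{t-1}\cdot x_t$.
- *A posteriori filtering:* The estimate may use $y_t$, so $\hat y_t=w_t\cdot x_t$.

In both versions we want a guarantee of the form

$$\sum_{t=1}^T(u\cdot x_t-\hat y_t)^2\le\sum_{t=1}^T(u\cdot x_t-y_t)^2+\frac1\eta\|u\|_q^2 \tag{2}$$

for all $u$, where $\eta>0$ is the learning rate. Throughout, $1/p+1/q=1$.

For $p=q=2$, Hassibi *et al.* [2] proved the *a priori* bound for LMS. The main result of Kivinen, Warmuth, and Hassibi [1, Theorem 2] extends it to all $2\le p<\infty$, using the $p$-norm algorithms of [3], [4]. Their proof tracks a Bregman divergence between $u$ and $w_t$. It needs a three-point identity, a duality between two divergences, and a Taylor estimate based on the Hessian of the squared $p$-norm. Azizan and Hassibi [5] carry the divergence argument over to general strongly convex potentials.

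The shortest earlier derivation known to us, and the closest to ours, is that of Orabona, Crammer, and Cesa-Bianchi [6, Lemma 1 and Section 4]. They combine a regret bound for linear losses with an identity for the square loss. The regret bound rests on the duality between strong convexity and smoothness [7]. To recover the theorem of [1], one must also identify the conjugate of $\frac12\|\cdot\|_q^2$ and prove that $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex.

Our proof concerns the sum of the corrections made so far,

$$\theta_0=0,\qquad \theta_t=\theta_{t-1}+\eta(y_t-\hat y_t)x_t. \tag{3}$$

We show that it obeys the *energy inequality*

$$\|\theta_t\|_p^2-\eta y_t^2\le\|\theta_{t-1}\|_p^2-\eta\hat y_t^2. \tag{4}$$

The two sides of (4) are values of a single concave function of one variable, at $y_t$ and at $\hat y_t$. Its derivative vanishes at $\hat y_t$, which proves (4). The bound (2) then follows in two lines.

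Several ingredients are borrowed. Bounding $\|\theta_t\|_p$ and introducing $u$ only at the end is the pattern of Perceptron-style proofs [3] and of [6], [7]. Maximizing a target-free potential over the next output is standard in minimax online learning (see, e.g., [8]), and energy relations have long been used in adaptive filtering [9]. The curvature estimate behind the concavity is classical; see Pinelis [10, Proposition 2.1] and [3]. We prove it where it is used. Our contribution is the reduction to (4) and its proof by a stationary point, which together replace the rest of the earlier machinery.

Section II shows the idea for LMS, and Section III defines the algorithms. Section IV contains the complete proof of the main theorem, followed by the *a posteriori* bound. Section V compares the proofs. The Appendix, which the proofs do not use, shows that the theorem in turn implies the curvature estimate.

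## II. The LMS Bound

For LMS the weight vector is $w_t=\theta_t$, and (4) can be checked by expansion.

*Theorem 1 [2]:* If $\|x_t\|_2\le X_2$ for all $t$ and $\eta=1/X_2^2$, then the *a priori* estimates of LMS satisfy (2) with $q=2$.

*Proof:* Since $\theta_{t-1}\cdot x_t=\hat y_t$ and $\eta\|x_t\|_2^2\le1$,

$$\|\theta_t\|_2^2-\|\theta_{t-1}\|_2^2\le2\eta(y_t-\hat y_t)\hat y_t+\eta(y_t-\hat y_t)^2=\eta(y_t^2-\hat y_t^2).$$

Expanding the squares and using (3) gives

$$\eta\sum_{t=1}^T\Big[(u\cdot x_t-\hat y_t)^2-(u\cdot x_t-y_t)^2\Big]=2u\cdot\theta_T-\eta\sum_{t=1}^T(y_t^2-\hat y_t^2). \tag{5}$$

The right-hand side is at most $2u\cdot\theta_T-\|\theta_T\|_2^2\le\|u\|_2^2$. ∎

Identity (5) contains no norm and holds however the estimates $\hat y_t$ are chosen. Only the first step of the proof needs a new argument when $p>2$.

## III. Derivation of Algorithms

Let $g$ be the gradient of $\frac12\|\cdot\|_p^2$, that is,

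$$g_i(\theta)=\frac{\operatorname{sign}(\theta_i)|\theta_i|^{p-1}}{\|\theta\|_p^{p-2}},\qquad g(0)=0. \tag{6}$$

The $p$-norm algorithms run the recursion (3) and use the weights $w_t=g(\theta_t)$. The *explicit update* takes $\hat y_t=w_{t-1}\cdot x_t$. The *implicit update* takes $\hat y_t=w_t\cdot x_t$, which makes (3) an equation to be solved at each trial. In [1], the map $g$ is called $f^{-1}$, so that $\theta_t=f(w_t)$ and both updates read

$$w_t=f^{-1}\big(f(w_{t-1})-\eta(\hat y_t-y_t)x_t\big).$$

The explicit update can also be derived from (4). Suppose we must choose $\hat y_t$ so that (4) holds whatever $y_t$ turns out to be. Equality holds at $y_t=\hat y_t$, so the derivative of the left-hand side with respect to $y_t$ must vanish there. This forces $\hat y_t=g(\theta_{t-1})\cdot x_t$. We next show that this choice is also sufficient.

## IV. Bounds in Terms of Dual Norms

*Theorem 2 [1]:* Let $2\le p<\infty$ and $1/p+1/q=1$, and suppose $\|x_t\|_p\le X_p$ for all $t$. Run the explicit update with $\eta=1/((p-1)X_p^2)$. Then, for every $u\in\mathbf R^n$,

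$$\sum_{t=1}^T(u\cdot x_t-w_{t-1}\cdot x_t)^2\le\sum_{t=1}^T(u\cdot x_t-y_t)^2+(p-1)X_p^2\|u\|_q^2.$$

*Proof:* Fix $t$ and treat the output as a real variable $y$. Put

$$z(y)=\theta_{t-1}+\eta(y-\hat y_t)x_t,\qquad N(y)=\|z(y)\|_p,\qquad V(y)=N(y)^2-\eta y^2.$$

At any point where $N>0$, differentiate $N^p/p=\sum_i|z_i|^p/p$ twice, as we may because $p\ge2$:

$$N^{p-1}N'=\eta\sum_i\operatorname{sign}(z_i)|z_i|^{p-1}x_{t,i}, \tag{7}$$

$$N^{p-2}\big(NN''+(p-1)(N')^2\big)=(p-1)\eta^2\sum_i|z_i|^{p-2}x_{t,i}^2. \tag{8}$$

Equation (7) says that $NN'=\eta\,g(z)\cdot x_t$. The sum in (8) is at most $N^{p-2}X_p^2$, by Hölder's inequality with exponents $p/(p-2)$ and $p/2$ (trivially, if $p=2$). As $p-1\ge1$, it follows that $NN''+(N')^2\le(p-1)\eta^2X_p^2=\eta$. Hence

$$V'(y)=2\eta\big(g(z(y))\cdot x_t-y\big),\qquad V''(y)\le0. \tag{9}$$

This also holds at a point $y_0$ with $z(y_0)=0$. Indeed, in that case $V(y)=\eta^2\|x_t\|_p^2(y-y_0)^2-\eta y^2$ for all $y$, and $\eta\|x_t\|_p^2\le1$.

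By (9), $V$ is concave and $V'(\hat y_t)=2\eta(w_{t-1}\cdot x_t-\hat y_t)=0$. Therefore $V(y_t)\le V(\hat y_t)$, which is (4). Summing over $t$ gives

$$\|\theta_T\|_p^2\le\eta\sum_{t=1}^T(y_t^2-\hat y_t^2). \tag{10}$$

Now expand the squares, and apply (3), (10), and Hölder's inequality:

$$\begin{aligned}
\eta\sum_{t=1}^T\Big[(u\cdot x_t-\hat y_t)^2-(u\cdot x_t-y_t)^2\Big]&=2u\cdot\theta_T-\eta\sum_{t=1}^T(y_t^2-\hat y_t^2)\\
&\le2\|u\|_q\|\theta_T\|_p-\|\theta_T\|_p^2\le\|u\|_q^2.
\end{aligned}$$

Dividing by $\eta$ gives the theorem. ∎

The proof uses only $\eta\le1/((p-1)X_p^2)$, so (2) also holds for every smaller positive learning rate.

Nothing is lost by passing through (10). From (6) and $(p-1)q=p$, we have

$$g(\theta)\cdot\theta=\|\theta\|_p^2,\qquad\|g(\theta)\|_q=\|\theta\|_p. \tag{11}$$

By (5) and (11), the bound (2) for the single target $u=g(\theta_T)$ is exactly (10). Thus, for any sequence of estimates, (2) holds for all $u$ if and only if (10) holds.

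We turn to *a posteriori* filtering. The bound in [1, Theorem 3] has the same restriction on $\eta$ as Theorem 2, and the authors of [1] suspected that it was unnecessary. The energy inequality confirms this. The convexity step below is the usual one for implicit updates (compare [11]).

*Theorem 3:* Let $1<p<\infty$ and $1/p+1/q=1$. For arbitrary inputs and every $\eta>0$, the implicit update satisfies

$$\sum_{t=1}^T(u\cdot x_t-w_t\cdot x_t)^2\le\sum_{t=1}^T(u\cdot x_t-y_t)^2+\frac1\eta\|u\|_q^2$$

for every $u\in\mathbf R^n$.

*Proof:* Hölder's inequality and (11) give $2w_t\cdot\theta_{t-1}\le\|\theta_t\|_p^2+\|\theta_{t-1}\|_p^2$. Since $w_t\cdot\theta_t=\|\theta_t\|_p^2$ and $\hat y_t=w_t\cdot x_t$,

$$\|\theta_t\|_p^2-\|\theta_{t-1}\|_p^2\le2w_t\cdot(\theta_t-\theta_{t-1})=2\eta\hat y_t(y_t-\hat y_t)\le\eta(y_t^2-\hat y_t^2).$$

This is (4), and the proof of Theorem 2 applies unchanged from (10) onward. ∎

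## V. Discussion and Conclusion

The proof of Theorem 2 differentiates one scalar identity twice, applies Hölder's inequality twice, and uses the fact that a stationary point of a concave function is a maximum. The table compares it with the earlier proofs, counting the lemmas on which they depend.

| Step | Proof in [1] | Proof in [6], using [7] | This proof |
|---|---|---|---|
| Quantity tracked | Bregman divergence to $u$ | Fenchel conjugate of the regularizer | $\lVert\theta_t\rVert_p^2$ |
| Passage between $p$ and $q$ | Duality of divergences | Conjugate of a squared norm, convexity–smoothness duality, Fenchel–Young inequality | Hölder's inequality |
| Curvature | Hessian matrix | Strong convexity of $\frac12\lVert\cdot\rVert_q^2$, proved elsewhere | Equation (8) |
| One trial | Three-point identity and Taylor remainder | Smoothness inequality | $V(y_t)\le V(\hat y_t)$ |
| Filtering loss | Regrouping of the progress bound | Linear regret bound, then cancellation of the prediction loss | Expansion of a square |

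The simplification lies in the structure of the argument, and we claim no new inequality for $p$-norms. One could shorten [6] by substituting the estimate of [10] for strong convexity and its dual. That version would still pass through a Taylor bound and a linear regret bound, and would introduce the prediction loss $\sum_t(y_t-\hat y_t)^2$ only to cancel it. Taking the output as the variable absorbs these steps into the single comparison $V(y_t)\le V(\hat y_t)$.

The remaining analytic step, the curvature estimate, is part of the content of the theorem. The Appendix recovers it from Theorem 2 with its sharp constant, so any proof of the theorem also yields a proof of this estimate.

## Appendix: Necessity of the Curvature Estimate

Fix $p\ge2$, $\eta>0$, and $X_p>0$, and put $K=1/(\eta X_p^2)$. Suppose the explicit update satisfies (2) for all targets and all finite sequences with $\|x_t\|_p\le X_p$. We show that

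$$\|a+h\|_p^2\le\|a\|_p^2+2g(a)\cdot h+K\|h\|_p^2 \tag{12}$$

for all nonzero $a,h\in\mathbf R^n$.

As noted after (11), the assumption implies (10) for every such sequence. Any increment $d=\theta_t-\theta_{t-1}\ne0$ can be produced by choosing

$$x_t=X_p\,d/\|d\|_p,\qquad y_t=\hat y_t+\|d\|_p/(\eta X_p).$$

For this choice,

$$\eta(y_t^2-\hat y_t^2)=2g(\theta_{t-1})\cdot d+K\|d\|_p^2.$$

Produce $m$ increments $a/m$, followed by one increment $h$. Since $g(ja/m)\cdot a/m=j\|a\|_p^2/m^2$ for $j=0,\dots,m-1$, inequality (10) becomes

$$\|a+h\|_p^2\le\Big(1+\frac{K-1}{m}\Big)\|a\|_p^2+2g(a)\cdot h+K\|h\|_p^2.$$

Letting $m\to\infty$ proves (12).

In Theorem 2 we have $K=p-1$. Replacing $h$ by $sh$ in (12) and letting $s\to0$ bounds the second derivative of $s\mapsto\|a+sh\|_p^2$ at zero by $2(p-1)\|h\|_p^2$. This is the estimate that we drew from (8).

Finally, for $n\ge2$, take $a=(1,1,0,\dots,0)$ and $h=(s,-s,0,\dots,0)$, as in [10]. After division by $2^{2/p}$, inequality (12) reads $1+(p-1)s^2+o(s^2)\le1+Ks^2$. Hence $K\ge p-1$. The learning rate in Theorem 2 is therefore the largest for which the explicit update always satisfies (2).
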